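# Fitting strongly stochastically transitive matrices: an approximation threshold at five values

Claude

*Autonomous unpublished manuscript*

**Keywords:** Approximation algorithms; Hardness of approximation; Ranking

**Abstract.** We study fitting a strongly stochastically transitive matrix, with entries from a fixed set, to pairwise preferences. With at most four allowed values there is a quasi-polynomial-time approximation scheme. With five or more values, or with unrestricted values, approximation within some constant factor greater than one is NP-hard. Both statements hold for absolute error and for least squares.

## 1. Introduction and problem definition

A *pair order matrix* on the items $M=\{1,\dots,m\}$ is a matrix $C\in[0,1]^{m\times m}$ satisfying $C(u,v)+C(v,u)=1$. Ukkonen, Puolamäki, Gionis and Mannila [16] approximate such a matrix by a bucket order, that is, a ranking with ties, encoded with the entries $0,\frac12,1$. They prove that a pivot algorithm has expected ratio 9, or 5 under the triangle inequality. A bucket order records only the direction of each preference. We ask how the problem changes when the model also records its strength.

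A pair order matrix $B$ is *strongly stochastically transitive* (SST) if the items can be ordered so that $B(u,w)\ge B(v,w)$ for all $w$ whenever $u$ precedes $v$. Sorting the rows by their sums recovers such an order. A *value set* $\Lambda$ is either $[0,1]$ or a finite set of at least two rationals in $[0,1]$ that is closed under $\lambda\mapsto1-\lambda$. Fix a value set $\Lambda$ and an integer $p\ge1$.

**Problem OPTIMAL-SST-MATRIX.** For a rational pair order matrix $C$, minimize $c_p(B,C)=\sum_{u,v}|B(u,v)-C(u,v)|^p$ over the SST matrices $B$ whose off-diagonal entries lie in $\Lambda$.

For $\Lambda=\{0,1\}$ the feasible matrices are the total orders. With $p=1$ this is feedback arc set in weighted tournaments, which has a polynomial-time approximation scheme [11], as do several related ranking problems [10]. For $\Lambda=\{0,\frac12,1\}$ they are the semiorders [14], which include all bucket orders. For $\Lambda=[0,1]$ and $p=2$ the problem is to compute the least-squares estimator in the standard nonparametric model of pairwise comparisons [5,15]. Work on that model has concentrated on statistical rates for efficient substitutes [12,15]. We know of no earlier scheme for three or four values, and no earlier result excluding one for more values.

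We prove the following.

- If $|\Lambda|\le4$, there is a deterministic $(1+\varepsilon)$-approximation running in quasi-polynomial time (Theorem 2.3).
- If $|\Lambda|\ge5$ or $\Lambda=[0,1]$, then $(1+\varepsilon)$-approximation is NP-hard for some $\varepsilon>0$ (Theorem 4.2).
- The same hardness holds for fitting a real bi-isotonic matrix with unknown row and column permutations (Theorem 4.3).

Thus, unless NP has quasi-polynomial-time algorithms, a quasi-polynomial-time scheme exists exactly when $|\Lambda|\le4$. The hardness results are worst-case statements and do not concern random noise.

The threshold comes from the staircases that separate consecutive values above the diagonal of an SST matrix. Four values give one staircase, and the problem can then be cut into independent pieces. Five values give two, which suffice to encode systems of equations built from a bounded number of increasing maps. Section 3 proves a PCP theorem for such systems. PCPs on other prescribed graphs appear in [8].

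## 2. An approximation scheme and its analysis

Write $\|\cdot\|$ for the entrywise $L_1$ norm, and call the sum of a row its *score*. The first lemma adapts the analysis of ranking by scores in [6].

**Lemma 2.1.** *Let $B$ be SST, let $C$ be a pair order matrix, and let $S$ be a set of items. Let the items of $S$ exchange their places in the order of $B$ so that their scores in $C$ are nonincreasing. The resulting relabelled matrix $B'$ satisfies*
$$\|B'-B\|\le4\sum_{u\in S}\|B(u,\cdot)-C(u,\cdot)\|.$$

**Proof.** Let $\rho u$ be the item whose place $u$ takes, so that $B'(u,v)=B(\rho u,\rho v)$. Denote the scores by $s_B$ and $s_C$. Any two rows of $B$ are ordered entrywise, so their distance is the difference of their scores. The corresponding columns are equally far apart. Hence $\|B'-B\|\le2\sum_{u\in S}|s_B(\rho u)-s_B(u)|$.

The lists $s_B(\rho u)$ and $s_C(u)$, $u\in S$, are sorted alike. Therefore $\sum_S|s_B(\rho u)-s_C(u)|\le\sum_S|s_B(u)-s_C(u)|$, and the triangle inequality gives the claim. □

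Taking $S=M$ and $B$ optimal shows that, for $p=1$, the best fit in score order is a 5-approximation for every $\Lambda$. That fit is an isotonic regression, computable by linear programming or a minimum cut.

For the rest of the section $|\Lambda|\le4$, and constants may depend on $\Lambda$ and $p$. There is $\kappa>0$ such that $|\beta-t|^p+|\beta'-t|^p\ge\kappa$ for all real $t$ and all distinct $\beta,\beta'\in\Lambda$. Let $\bar C$ be a pair order matrix obtained by rounding the off-diagonal entries of $C$ to nearest values of $\Lambda$. Then
$$|\beta-\bar C(u,v)|=O\big(|\beta-C(u,v)|^p\big)\qquad(\beta\in\Lambda,\ u\ne v).\tag{1}$$

**Placements.** Let $\lambda_0\le\lambda_1$ be the smallest and largest elements of $\Lambda\cap[\frac12,1]$. Put $\Psi(t)=\lambda_0$ for $0<t<1$ and $\Psi(t)=\lambda_1$ for $t>1$, and extend $\Psi$ by $\Psi(-t)=1-\Psi(t)$. A *placement* gives the items real positions $x_u$ with distinct nonzero fractional parts. It defines the SST matrix $B(u,v)=\Psi(x_v-x_u)$.

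Conversely, every feasible $B$ arises in this way, as in [14]. Number the items in its order, and call $i<j$ *far* if $B(i,j)>\lambda_0$. Place the items one at a time. Item $j$ must lie beyond $x_{j-1}$, beyond $x_i+1$ for every $i$ far from $j$, and before $x_{i'}+1$, where $i'<j$ is the first item not far from $j$, if there is one. The far items precede $i'$, and $i'$ is either $j-1$ or not far from $j-1$. So this interval is nonempty. We may keep $1<x_1<2$ and $x_j<x_{j-1}+2$.

The *layer* of a position is its integer part. The matrix depends only on the layers and on the order of the fractional parts. We can therefore restrict item $u$ to the *grid positions*
$$\ell+\frac{\sigma}{m+1}+\frac{u}{(m+1)^2},$$
with layer $\ell\in\{1,\dots,2m\}$ and *slot* $\sigma\in\{1,\dots,m\}$. A *cut point* is a multiple of $1/(m+1)$.

An *instance* consists of a set $W\subseteq M$, a domain of grid positions for each item of $W$, and at most two disjoint *chains*. A chain is a list of items, confined to one layer, that must be placed in the listed order. The other items are *free*. The cost of a placement is the sum of $|B(u,v)-C(u,v)|^p$ over the unordered pairs in $W$ that are not contained in a chain.

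The next lemma guesses on which side of a cut point each item lies. Deciding items in small groups from a guessed sample goes back to [9], and bounding the length of a move by its cost goes back to [10,11]. Here we also arrange that all moves go in the same direction.

**Lemma 2.2.** *Given a feasible instance, a cut point $z$ and $\eta\in(0,1)$, one can list $m^{(\log m/\eta)^{O(1)}}$ instances in comparable time, with the following properties. Each is obtained by restricting every domain to one side of $z$, and the left items of each chain form a prefix. One of them has optimum at most $1+\eta$ times the original optimum.*

**Proof.** First try all prefixes of the chains. One choice preserves the optimum. The free items are then decided in rounds, using a small $\delta>0$ and a power of two $t\ge2$.

Consider a round. Let $x$ be optimal for the current instance, with cost $\mathrm{OPT}$, and let $U$ be the set of items whose domains meet both sides of $z$. For $u\in U$, let $L_u(y)$ be the cost of the pairs containing $u$ when $u$ alone is moved to $y$.

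An *event* is a point $x_v+\tau$, where $v\in W$ and $\tau\in\{-1,0,1\}$ is a discontinuity of $\Psi$. The function $L_u$ changes only at events. Each jump is at most 1 in absolute value and is determined by $C(u,v)$ and $\tau$. Let $n(y)$ be the number of events strictly between $z$ and $y$. Let $\bar n(y)$ be $n(y)$ rounded down to a power of two if $n(y)\ge8$, and zero otherwise.

*A short description.* On each side of $z$, sample the $i$th nearest event independently with probability $\min(1,K/i)$, where $K=\Theta(\delta^{-2}\log m)$ and $K\ge8$. Weight each sampled event by the inverse of its probability. Summing the weighted jumps gives an estimate $\hat D_u(y)$ of $D_u(y)=L_u(y)-L_u(z)$.

The estimate is exact for $n(y)\le K$. Otherwise its terms are bounded by $n(y)/K$, and its variance by $n(y)^2/K$. By Bernstein's inequality and a union bound, some sample of size $O(K\log m)$ satisfies
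$$|\hat D_u(y)-D_u(y)|\le\delta\bar n(y)\quad\text{for all $u$ and $y$.}$$
Record this sample, together with the positions of the events whose rank $i$ is a power of two. The record determines $\hat D_u$ and $\bar n$. There are $m^{O(K\log m)}$ possible records, and we try all of them.

*The decision rule.* Mark $u$ *right* if
$$\min_{y>z}\big(\hat D_u(y)-\delta\bar n(y)\big)\le\min_{y<z}\big(\hat D_u(y)+\delta\bar n(y)\big),$$
where $y$ ranges over the domain of $u$. Otherwise mark it *left*. Since $x_u$ minimizes $L_u$, every item with $x_u>z$ is marked right. So the only items that must move are those with $x_u<z$ that are marked right.

For such an item, let $y_u>z$ attain the first minimum. Then
$$L_u(y_u)-L_u(x_u)\le2\delta\big(\bar n(x_u)+\bar n(y_u)\big).$$
Let $N_u$ count the items $v$ for which this move changes $B(u,v)$. If the right-hand side is nonzero, the move passes $N\ge8$ events, and $N_u\ge(N-3)/3\ge N/5$. Thus in every case
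$$L_u(y_u)-L_u(x_u)\le10\delta N_u.\tag{2}$$
Also $\kappa N_u\le L_u(x_u)+L_u(y_u)$. For $\delta\le\kappa/20$ it follows that $N_u\le4L_u(x_u)/\kappa$. Hence $\sum_uN_u=O(\mathrm{OPT})$.

*Deciding a group.* Choose $G\subseteq U$ by pairwise independent trials of probability $1/t$, using a sample space of polynomial size. Restrict each item of $G$ to its marked side, and make the required moves simultaneously.

Suppose that $u$ and $v$ both move. Both move right, so $y_v-y_u$ lies between $x_v-y_u$ and $y_v-x_u$. Since $\Psi$ is monotone, $B(u,v)$ is unchanged unless one of the two individual moves changes it. By (2), the cost therefore increases by at most
$$Y=\sum_{u\in G\text{ moving}}\Big(10\delta N_u+2\,\big|\{v\in G:\text{the move of $u$ changes }B(u,v)\}\big|\Big).$$
We have $E[Y]\le\beta\,\mathrm{OPT}/t$ with $\beta=O(\delta+1/t)$.

Put $Z=|G|/|U|$. Since $E[Z]=1/t$, the outcomes with $Z\ge1/(2t)$ contribute at least $1/(2t)$ to $E[Z]$. One of these outcomes therefore has $Y\le2\beta Z\,\mathrm{OPT}$. We try all outcomes with $Z\ge1/(2t)$.

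There are $O(t\log m)$ rounds, and their values of $Z$ sum to at most $1+\ln m$. Along the correct sequence of guesses the optimum grows by a factor of at most $e^{2\beta(1+\ln m)}$. Take $\delta$ and $1/t$ to be small constant multiples of $\eta/\log m$. □

To *split* an instance at several cut points, apply the lemma to them successively. Algorithm 1 combines splitting with a version of Baker's shifting argument [2]. It uses an integer parameter $k$ and $\eta=1/k^2$. Infeasible guesses are discarded, and each call returns its best candidate.

> **LAYERS$(a,b)$.** The chains lie in layers $a$ and $b$. Free items may use every layer strictly between them.
>
> 1. If $b-a\le3k+3$, split at all layer boundaries and call SLOTS on each listed instance.
> 2. Otherwise choose $k$ consecutive layers in the middle third of $[a,b]$, and split at their boundaries.
> 3. For each listed instance and each chosen layer $j$, turn the items of layer $j$ into a chain, by nonincreasing score in $\bar C$ restricted to $W$.
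> 4. Call LAYERS$(a,j)$ on the items in layers at most $j$, and LAYERS$(j,b)$ on those in layers at least $j$. Combine the two answers.
>
> **SLOTS.** Each item has a known layer, and all items have the same range of slots.
>
> 1. If the range is one slot, return the only placement, provided it respects the chains.
> 2. Otherwise split every layer at the middle of the range. For each listed instance, call SLOTS on the items in the lower halves and on those in the upper halves. Take the union of the answers.

**Algorithm 1.** The initial call is LAYERS$(0,2m+1)$ with $W=M$ and empty chains.

We check that the recursive calls are independent. In SLOTS, the value of a pair with one item in each half is already determined.

In LAYERS, a pair with items on opposite sides of layer $j$ is far, and the pairs inside layer $j$ are determined by the chain. Both answers order layer $j$ in the same way. An increasing bijection of the fractional parts of one answer therefore makes them agree on that layer. We choose it to keep all other fractional parts distinct, and return to the grid by ranking the fractional parts.

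In both procedures, the resulting cost is the sum of the two recursive costs and a fixed nonnegative term.

It remains to bound the loss in step 3 of LAYERS. Take an optimal placement of the best listed instance, with matrix $B$. By (1),
$$\sum_{u\text{ free}}\ \sum_{v\in W}|B(u,v)-\bar C(u,v)|=O(\mathrm{OPT}).$$
One of the $k$ chosen layers contributes $O(\mathrm{OPT}/k)$ to this sum. By Lemma 2.1, sorting that layer changes $B$ by $O(\mathrm{OPT}/k)$ in $L_1$. The cost changes by at most $p$ times as much.

Each call makes $O(k)$ splits, so it loses a factor $(1+\eta)^{O(k)}(1+O(1/k))=1+O(1/k)$. The recursion has depth $O(\log m)$. Choosing $k=\Theta(\log m/\varepsilon)$ gives our first theorem.

**Theorem 2.3.** *Fix $p$ and a value set with at most four elements. For every $\varepsilon\in(0,1)$, Algorithm 1 is a $(1+\varepsilon)$-approximation for OPTIMAL-SST-MATRIX. Its running time is $m^{(\log m/\varepsilon)^{O(1)}}$ times a polynomial in the input length.*

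## 3. Increasing systems of equations and their hardness

A *$k$-increasing system* has variables $x_1,\dots,x_N\in\{\pm1\}$ and $k$ strictly increasing partial maps $g_1,\dots,g_k$ from $[N]$ to $[N]$. For each $\ell$ and each $i$ in the domain of $g_\ell$, it contains an equation
$$x_i\,x_{g_\ell(i)}=s_{\ell,i},\qquad s_{\ell,i}\in\{\pm1\}.$$
Let $\operatorname{viol}(x)$ be the number of violated equations. We show that minimizing it is hard even for constant $k$. The proof uses four published results. All distances in this section are relative Hamming distances.

**(F1) The PCP theorem [1].** For some $\gamma_0>0$, it is NP-hard to distinguish satisfiable 3CNF formulas from those in which every assignment violates at least a $\gamma_0$ fraction of the clauses. We call these YES and NO formulas.

**(F2) The low-degree test [1].** There are constants $\alpha\ge2$ and $\delta_0>0$ with the following property. Let $F$ be a finite field with $|F|\ge\alpha d^3$, and let $f:F^r\to F$. Let $\delta$ be the average, over $x,y\in F^r$, of the distance of $t\mapsto f(x+ty)$ from the polynomials of degree at most $d$. If $\delta\le\delta_0$, then $f$ is within $2\delta$ of a polynomial of total degree at most $d$.

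**(F3) Proofs of proximity [3,7].** Fix $\delta>0$. A Boolean circuit of size $S$ can be converted in polynomial time into a nonadaptive verifier that uses $O(\log S)$ random bits. It reads $O(1)$ bits of an input and of an auxiliary string of length $S^{O(1)}$. A satisfying input is always accepted with a suitable auxiliary string. An input at distance at least $\delta$ from all satisfying inputs is rejected with probability at least $\frac12$, for every auxiliary string.

**(F4) Monotone expanders [4].** There are constants $\Delta$ and $c>0$ such that, for every large $R$, one can construct in polynomial time increasing partial maps $\chi_1,\dots,\chi_\Delta$ of $[R]$ with $|\bigcup_i\chi_i(S)|\ge(1+c)|S|$ whenever $|S|\le R/2$.

We build three nonadaptive verifiers for a formula with $n$ variables. Each reads $O(1)$ bits of a table of polynomial size, using a *seed* $\omega$ drawn uniformly from a set of polynomial size. For a YES formula, some table is always accepted. For a NO formula, every table is rejected with at least a fixed positive probability. If two queries coincide, the verifier uses the first answer for both.

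**Step 1: queries along translations.** Put $\nu=\lceil\log n/\log\log n\rceil$, $H=\{0,\dots,\lceil\log n\rceil-1\}$ and $d=\nu|H|$. Choose a prime $q=O(d^3)$ with $q\ge\alpha d^3$, and let $X=\mathbb F_q^{\nu+1}$. Then $|X|=n^{O(1)}$. Associate distinct points $y_i\in\{1\}\times H^\nu$ with the variables of the formula.

By interpolation and homogenization, every assignment is the list of values $P(y_i)$ of a homogeneous polynomial $P$ of degree $d$. For any $P$ of degree at most $d$, let $P_d$ denote its homogeneous part of degree $d$. The coefficient of $t^d$ in $P(x+ty)$ is $P_d(y)$, whatever the point $x$.

A *type* $\theta$ consists of a clause, with variables $i_1,i_2,i_3$, and a direction $y\in X$. Let $\Theta$ be the set of types. The *view* of $f:X\to\mathbb F_q$ at $(\theta,x)$ lists its values on the four parametrized lines through $x$ with directions $y,y_{i_1},y_{i_2},y_{i_3}$. It is *accepting* if all four restrictions have degree at most $d$, and the coefficients of $t^d$ in the last three are bits satisfying the clause. For a YES formula, some $f$ has only accepting views.

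For a NO formula, let $\eta'$ be the average distance of the views of $f$ from the accepting views. If $4\eta'\le\delta_0$, then (F2) gives a polynomial $P$ within $8\eta'$ of $f$. Set variable $i$ to true exactly when $P_d(y_i)=1$.

For a violated clause, the view of $P$ differs from every accepting view in at least half of some line. Its distance from the accepting views is thus at least $\frac18$. Every point of a view is uniform in $X$, so $\gamma_0/8\le\eta'+8\eta'$. In either case $\eta'\ge\min(\delta_0/4,\gamma_0/72)$.

Encode field elements by a binary Hadamard code of length $L\le2q$ and distance $\frac12$. By decoding to nearest codewords, we see that for a NO formula the views of every $w:X\to\{0,1\}^L$ have average distance at least $\eta=\frac14\min(\delta_0/4,\gamma_0/72)$ from the encoded accepting views. Acceptance is decided by a circuit of size $(\log n)^{O(1)}$.

The first table has a cell of $s=(\log n)^{O(1)}$ bits for each $(\theta,x)$. The cell holds $L$ bits $w_\theta(x)$ and an auxiliary string for (F3), applied with $\delta=\eta/4$. Identify $\Theta$ with a cyclic group. The verifier chooses $(\theta,x)$ uniformly and performs two tests:

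1. It compares a random bit of $w_\theta(x)$ with the same bit of $w_{\theta+e}(x)$, for a uniform $e\in\Theta$.
2. It runs the proximity verifier on the view of $w_\theta$ at $(\theta,x)$.

For a YES formula, take all $w_\theta$ equal to the encoding of the correct polynomial. For a NO formula, suppose that the first test rejects with probability below $\eta/2$. Then the $w_\theta$ have average distance below $\eta/2$ from a single table. Their views are consequently at average distance at least $\eta/2$ from acceptance. At least an $\eta/4$ fraction are at distance at least $\eta/4$, so the second test rejects with probability at least $\eta/8$.

Collect all random choices other than $(\theta,x)$ in the seed. Every query then reads a bit number $b(\theta,\omega)$ of a cell
$$\big(\theta+e(\omega),\ x+v(\theta,\omega)\big).$$

**Step 2: bit numbers become translations.** Choose a constant $D\ge1$ with $\binom\nu D\ge s$ for all large $n$, and distinct $D$-subsets $S_1,\dots,S_s$ of $[\nu]$. Replace a cell with bits $\pi_1,\dots,\pi_s$ by the table of the function
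$$T(z)=\sum_b\pi_b\prod_{j\in S_b}z_j,\qquad z\in\mathbb F_2^\nu.$$
For every $z$ we have $\pi_b=\sum_{S\subseteq S_b}T(z+\mathbf 1_S)$ over $\mathbb F_2$.

The new verifier chooses a uniform $z$. It simulates its $i$th old query by evaluating this sum at $z+z_i$, where the $z_i$ are independent uniform parts of the seed. Completeness is clear.

For soundness, take an arbitrary new table. Define a random old table by evaluating every bit once, at an independent uniform point. The answers to distinct queries have the same joint distribution in both experiments. The lower bound on the rejection probability is therefore preserved.

With $A=X\times\mathbb F_2^\nu$, the table is now indexed by $\Theta\times A$. From a uniform $(\theta,a)$, every query goes to
$$\big(\theta+e(\omega),\ a+v(\theta,\omega)\big).\tag{3}$$
Each simulated answer is a sum of an even number of bits. Hence complementing all answers does not change the verdict.

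**Step 3: the group becomes cyclic.** Let $Q$ be the number of queries in Step 2, and let $\gamma_1$ be its lower bound on the rejection probability. Write $A=\prod_{j=1}^\mu\mathbb Z_{q_j}$, where $\mu=2\nu+1$, and put $K=\lceil4Q\mu/\gamma_1\rceil$. Let
$$\Xi=\prod_j\{0,\dots,q_jK^2-1\},$$
identified with $\mathbb Z_{|\Xi|}$ through mixed-radix notation. The new table is indexed by $\Theta\times\Xi$. In the YES case it repeats the old table periodically in each coordinate.

The verifier chooses $(\theta,\xi)$ uniformly and writes $\xi_j=a_j+q_jh_j$ with $0\le a_j<q_j$. Consider an old query with shift $v$, represented with $0\le v_j<q_j$. It is replaced by the cyclic shift of $\xi$ by the number with digits $v_j+q_jr_j$. The vector $r\in\{0,\dots,K-1\}^\mu$ is uniform, independent for each query, and part of the seed.

If some $h_j\ge K^2-K$, the verifier simply accepts. This has probability at most $\mu/K$. Otherwise there are no carries between digits, and it applies the old test. Completeness follows.

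For soundness, fix a vector $h$ of the latter kind. Define a random old table by reading each entry $(\theta',a')$ at the digits $a'_j+q_j(h_j+r_j)$, with an independent uniform $r$ for each entry. An actual query reads the same kind of position with $r$ replaced by $r+r^0$. Here $r^0\in\{0,1\}^\mu$ records where $a_j+v_j\ge q_j$.

The distributions of $r$ and $r+r^0$ differ by at most $\mu/K$ in total variation. The rejection probability is thus at least
$$(1-\mu/K)(\gamma_1-Q\mu/K)\ge\gamma_1/2.$$
The table and the seed set grow by a factor $K^{O(\mu)}=n^{O(1)}$, because $\mu\log\mu=O(\log n)$.

Queries still have the form (3), now in two cyclic groups. Order $\Theta\times\Xi$ lexicographically. For a fixed seed, each query is a permutation of this set. It is increasing on each of the four classes defined by which of the two additions wrap around.

**Step 4: one copy for each seed.** We use expander replacement, as in [13]. Let $\Omega$ be the seed set, and apply (F4) to it. Introduce a Boolean variable $V(\omega,j)$ for every element of $U=\Omega\times(\Theta\times\Xi)$, ordered lexicographically. The constraint with index $(\omega,j)$ requires both of the following:

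- The verifier, with seed $\omega$ and starting position $j$, accepts the table $V(\omega,\cdot)$.
- $V(\omega,j)=V(\chi_i(\omega),j)$ whenever $\chi_i(\omega)$ is defined.

For a YES formula all constraints can be satisfied. For a NO formula, suppose that a fraction $\beta$ is violated. For each $j$, apply (F4) to the set of seeds holding the minority value. This shows that at most a fraction $\Delta\beta/c$ of the variables differ from the majority table.

Since queries are permutations, the majority table is rejected with probability at most $\beta+Q\Delta\beta/c$. Hence $\beta\ge\beta_0$ for a constant $\beta_0>0$.

Partition $U$ according to the predicate of the constraint, the maps $\chi_i$ that are defined, and the wrapping pattern of all queries. There are $O(1)$ classes. Within a class, each argument of the constraint is a strictly increasing function of its index.

**Step 5: equations.** Use the values $\pm1$. Every predicate is invariant under complementing all its arguments. It is therefore a conjunction of not-all-equal (NAE) clauses on literals, one for each rejected pattern. We may assume that there are at least three arguments. Split long clauses with private auxiliary variables, using
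$$\mathrm{NAE}(l_1,\dots,l_t)\iff\exists w:\ \mathrm{NAE}(l_1,l_2,w)\wedge\mathrm{NAE}(-w,l_3,\dots,l_t).$$
Replace each resulting clause $\mathrm{NAE}(l_1,l_2,l_3)$ by the equations $l_1l_2=l_2l_3=l_1l_3=-1$. Exactly one is violated if the clause holds, and all three are violated otherwise.

List the auxiliary variables after the original ones, first by their role in the construction and then by the index of their constraint. Fix a class of $U$ and one equation of its construction. Both variables of that equation increase strictly with the index, so these equations form one increasing partial map.

We have obtained an $O(1)$-increasing system with $N=O(|U|)$ variables. Let $E$ be the number of three-literal clauses. The minimum of $\operatorname{viol}$ equals $E$ for a YES formula and is at least $E+2\beta_0|U|$ for a NO formula. This proves the following.

**Theorem 3.1.** *There are constants $k$ and $\gamma>0$ such that it is NP-hard, given a $k$-increasing system on $N$ variables, to find an assignment $x$ with $\operatorname{viol}(x)\le\min\operatorname{viol}+\gamma N$.*

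## 4. A simple reduction and its analysis

Now let $|\Lambda|\ge5$ or $\Lambda=[0,1]$. In the finite case, let $\lambda_0<\lambda_1<\lambda_2$ be the three smallest elements of $\Lambda\cap[\frac12,1]$. In the other case take $\frac12,\frac7{12},\frac23$. We count costs over unordered pairs, which halves $c_p$.

The items will be partitioned into linearly ordered *groups* of size one or two. In any ordering of the items, a two-item group $\{a^+,a^-\}$ has *spin* $+1$ if $a^+$ precedes $a^-$, and spin $-1$ otherwise. For groups $G<G'$, the *cell* $(G,G')$ is the block with rows in $G$ and columns in $G'$.

**Gadgets.** A *gadget* of level $t\in\{1,2\}$ and height $h\in[\lambda_{t-1},\lambda_t]$ is a cell of $C$ in which one entry equals $h$ and the others equal $\lambda_{t-1}$. An SST matrix has its largest entry of a cell in the earlier row and the later column. The location of $h$ therefore *requests* a spin from each two-item group of the cell, namely the spin that puts $h$ in that row or column. Any requests can be arranged. Define
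$$\phi_j=\min_{z\in\Lambda}\big(|h-z|^p+(j-1)|z-\lambda_{t-1}|^p\big).$$

**Lemma 4.1.** *If the order of a feasible matrix refuses $j$ requests of a gadget, its cost on that cell is at least $\phi_{2^j}$. The bound is attained by a block that is monotone for these spins and has entries in $\Lambda\cap[\lambda_{t-1},\lambda_t]$.*

**Proof.** Let $z$ be the fitted value at the location of $h$. Monotonicity forces $2^j-1$ other entries of the cell to be at least $z$. This gives the bound if $z\ge\lambda_{t-1}$. If $z<\lambda_{t-1}$, the special entry alone costs at least $|h-\lambda_{t-1}|^p\ge\phi_{2^j}$.

The minimum defining $\phi_{2^j}$ is attained in $[\lambda_{t-1},\lambda_t]$. Give this value to those $2^j$ entries, and give $\lambda_{t-1}$ to the rest. □

For a $2\times2$ gadget, write the cost with $j$ refusals as
$$\phi_{2^j}=\phi_1+jb+J\cdot[j=1],\qquad b=\frac{\phi_4-\phi_1}2,\quad J=\phi_2-\frac{\phi_1+\phi_4}2.\tag{4}$$
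We need heights for which $J>0$.

If $\Lambda$ is finite, let $h$ exceed the midpoint of $[\lambda_{t-1},\lambda_t]$. Then $\phi_1=(\lambda_t-h)^p$ is smaller than $\phi_2=\phi_4=(h-\lambda_{t-1})^p$, so $J>0$.

If $\Lambda=[0,1]$, let $h>\lambda_{t-1}$. Then $\phi_1=0$, and $\phi_2$ is attained halfway between $\lambda_{t-1}$ and $h$. At that point the function defining $\phi_4$ has value $2\phi_2$ and positive derivative. Thus $\phi_4<2\phi_2$, and again $J>0$.

In both cases, $\phi_4-\phi_1$ tends to zero as $h$ decreases to the lower end of the stated range. We can therefore fix three kinds of gadget, all with rational heights. Let $k$ be as in Theorem 3.1.

- A *link* is a $2\times2$ gadget of level 1 and height $\lambda_1$. From now on, $b$ and $J$ denote its parameters in (4).
- An *end* is a gadget of level 1 with one single-item group. Refusing its request costs an extra $e=\phi_2-\phi_1$. As the height runs from $\lambda_0$ to $\lambda_1$, this quantity varies continuously from $0$ to $b+J$. Choose the height so that $|e-b|\le J/4$.
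- A *test* is a $2\times2$ gadget of level 2, with parameters $\phi'_j$, $b'$ and $J'>0$. Choose its height so that $4k(\phi'_4-\phi'_1)\le3J/4$.

**The matrix.** Take a $k$-increasing system on $N$ variables, and put $r=2k+3$. Create groups $(\ell,i)$ for $0\le\ell\le r+1$ and $i\in[N]$, ordered lexicographically. A group has one item if $\ell\in\{0,r+1\}$, and two items otherwise. The groups with second coordinate $i$ form *wire* $i$.

For $0\le\ell\le r$, put a link or an end in the cell $((\ell,i),(\ell+1,i))$. It requests spin $(-1)^\ell$ from each of its two-item groups.

For each equation $x_ix_j=s$, with $j=g_\ell(i)$, put two tests:

- one in the cell $((2\ell-1,i),(2\ell+1,j))$, requesting the spins $(+1,s)$;
- one in the cell $((2\ell,i),(2\ell+2,j))$, requesting the spins $(-1,-s)$.

Say that a cell $(G,G')$ is *above* a different cell $(H,H')$ if $G\le H$ and $G'\ge H'$. Because the maps $g_\ell$ are strictly increasing,
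$$\text{no gadget is above a gadget of the same or a higher level.}\tag{5}$$
Fill every other cell with the constant $\lambda_t$, where $t$ is the largest level of a gadget that the cell is above, or zero if there is none. Put $\frac12$ inside each group, and complete $C$ by the rule $C(v,u)=1-C(u,v)$.

**Reducing to spins.** Given spins $y$, let $\Phi(y)$ be the sum of the gadget costs in Lemma 4.1, plus $|\lambda_0-\frac12|^p$ for every two-item group. The gadgets occupy disjoint entries. Hence every feasible matrix whose order has spins $y$ costs at least $\Phi(y)$, however that order interleaves the groups.

Conversely, $\Phi(y)$ is attained. Order the groups lexicographically, and order each group by its spin. Use the blocks of Lemma 4.1 on the gadgets, copy $C$ on the other cells, and use $\lambda_0$ for the upper entry inside each group.

To check monotonicity, let a cell $P$ be above a cell $P'$, and let $t$ be the largest level of a gadget that $P$ is above, or zero. By (5), all entries of $P$ are at least $\lambda_t$. All entries of $P'$ are at most $\lambda_t$. The entries inside the groups have the smallest upper value, $\lambda_0\ge\frac12$. Thus the upper triangle is monotone, and so is the whole matrix. The optimum is therefore exactly $\min_y\Phi(y)$.

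**Minimizing over spins.** Every two-item group receives two opposite requests from its wire, and refuses exactly one. A link has exactly one refusal precisely when its two spins differ. By (4), the links and ends of a wire cost a constant plus
$$(e-b)\cdot(\text{number of refused ends})+J\cdot(\text{number of spin changes}).$$
The two ends request opposite spins, because $r$ is odd. So the two constant spin patterns have the same cost. Every other pattern costs at least $J-|e-b|\ge3J/4$ more.

A wire meets at most $4k$ tests. Changing its spins raises their total cost by at most $4k(\phi'_4-\phi'_1)\le3J/4$. We can therefore replace all spins on wire $i$ by $x_i=y_{(1,i)}$, one wire at a time, without increasing $\Phi$.

Once the wires are constant, the two tests of an equation have two refusals in total. These are divided as $(0,2)$ or $(2,0)$ if the equation holds, and as $(1,1)$ otherwise. Consequently
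$$\Phi=\Phi_0+2J'\operatorname{viol}(x),$$
where $\Phi_0=O(N)$ does not depend on $x$.

The optimum is $O(N)$, and $J'$ is a positive constant. From a $(1+\varepsilon)$-approximate matrix we can thus read off an assignment with $\operatorname{viol}(x)\le\min\operatorname{viol}+O(\varepsilon N)$. Theorem 3.1 gives our main hardness result.

**Theorem 4.2.** *Fix $p$, and let $|\Lambda|\ge5$ or $\Lambda=[0,1]$. There is $\varepsilon>0$ such that approximating OPTIMAL-SST-MATRIX within $1+\varepsilon$ is NP-hard, even when the entries of $C$ come from a fixed finite set. For $\Lambda=[0,1]$, this holds even when $C$ satisfies the triangle inequality.*

For the last statement, note that all entries of $C$ then lie in $[\frac13,\frac23]$. Together with the 5-approximation after Lemma 2.1, the theorem shows that for $p=1$ and these value sets a constant ratio is achievable but a polynomial-time scheme is not, unless P = NP.

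A rectangular matrix is *permuted bi-isotonic* if its rows and columns can be ordered, independently, so that every row and every column is nondecreasing. The construction adapts to this class. We reverse the row order to keep the conventions above.

Take $r=4k+3$ and $\lambda_t=t/3$ for $0\le t\le3$. Let $(\ell,i)$ be a group of rows when $\ell$ is even, and a group of columns when $\ell$ is odd. Every row group and column group now define a cell. A link or end has level 1 if its column group has first coordinate one less than its row group, and level 2 if it is one more. The gaps between the $\lambda_t$ are equal, so translating the heights gives the two levels the same costs.

For an equation with $j=g_\ell(i)$, put the two tests at level 3, in the cells $((4\ell-2,i),(4\ell+1,j))$ and $((4\ell,i),(4\ell+3,j))$. Keep all requests as before, and fill the other cells by the same rule. Property (5) still holds. So do Lemma 4.1 and the calculation of $\Phi$, now without entries inside groups.

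**Theorem 4.3.** *For every integer $p\ge1$ there is $\varepsilon>0$ such that it is NP-hard to approximate within $1+\varepsilon$ the minimum of $c_p(B,C)$ over permuted bi-isotonic matrices $B$ with entries in $[0,1]$.*

We do not know whether the running time in Theorem 2.3 can be made polynomial for three or four values.
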